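# Domain selection for Gaussian functional data with arbitrary known covariance: the optimal sample size within a factor of two

Claude

*Autonomous unpublished manuscript*

**Abstract**

Domain selection identifies the points at which the mean of a population of random functions differs from zero. We study how many curves are needed to select a whole region under strong control of the family-wise error rate (FWER). We give an answer for every continuous Gaussian error process with known covariance and positive variance, every continuous mean and every region. Up to constants, the smallest possible probability of missing part of the region with $n$ curves lies between the values at $n$ and at $n/\kappa$ of a capacity of the region. This holds for every $\kappa>2$ and fails for every $\kappa<2$. The upper bound is attained by a procedure that is tuned to the mean and the region, but controls the FWER in finite samples for all means. It rests on a general fact: in every Gaussian detection problem, the second moment method with the best prior is sharp within a factor of two in sample size. For regions made of $N$ grid points, we also construct a procedure that is valid for all independent symmetric errors. Given a bound on the covariance, it needs only a constant multiple of the optimal Gaussian sample size, plus $O(\log N)$ curves.

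**Keywords:** adjusted p-value function, capacity, reverse hypercontractivity, second moment method

## 1 Introduction

In functional data analysis, rejecting a global null hypothesis is usually only a first step. Suppose, for example, that two treatments produce different mean curves or images. One then wants to report where they differ, with a small probability of reporting any point at which they agree. This is domain selection with strong control of the FWER.

Vsevolozhskaya et al. (2013) apply closed testing to a partition of the domain, and Pini and Vantini (2017) test all intervals. Abramowicz et al. (2019) place both methods in one framework, in which a pointwise statistic is integrated over a family of sets. None of the pre-defined families that they examine combines strong control with useful selection. They therefore introduce threshold-wise testing, whose family is data-driven and whose strong control is asymptotic. They leave open in what sense such a method could be best. The maximum method of Westfall and Young (1993), applied to curves by Cox and Lee (2008), has strong control in finite samples, but it does not pool evidence over the domain.

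Existing optimality results do not settle the matter. Meinshausen et al. (2011) compare the maximum method with other threshold rules under block or sparse dependence. Rosset et al. (2022) and Dubey and Huo (2026) compute optimal procedures for a moderate number of exchangeable hypotheses. The tests of Goldenshluger et al. (2015) for unions of convex hypotheses allow any covariance, but lose a factor logarithmic in the number of points. Functional data may have strong dependence at many scales, and they have a continuum of points.

In this paper, we compare procedures by the number of curves they need to select a whole region. This quantifies the notion of consistency used by Abramowicz et al. (2019). Consider Gaussian errors with known covariance. Let $\beta_n(\mu,B)$ be the smallest probability of missing part of $B$ at the mean $\mu$, over all procedures with strong control at level $\alpha$. We define a capacity of $B$ and prove that, for every $\kappa>2$,

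$$(1-\alpha)^2\,\mathrm{cap}_n(\mu,B)\;\le\;\beta_n(\mu,B)\;\le\;2\alpha^{-4/(\kappa-2)}\,\mathrm{cap}_{n/\kappa}(\mu,B). \tag{1}$$

No stationarity, mixing or condition on the dimension is required. The capacity thus locates, within a factor of two, the sample size at which the miss probability tends to zero. We also obtain a distribution-free counterpart on finite grids, a threshold-wise version that works from a pilot estimate of the mean, and a spectral formula for periodic stationary errors.

The left inequality in (1) is the classical second moment method (Ingster and Suslina 2003). Our main contribution is the right inequality. Second moment bounds have been matched by tests in particular models (Addario-Berry et al. 2010), and a gap of two in sample size appears in several of them (Banks et al. 2018). The same factor separates the square-integrable and non-degenerate phases of logarithmic multiplicative chaos (Kahane 1985), which Shamov (2016) relates to random shifts of Gaussian measures. To our knowledge, it has not been shown that the optimized second moment bound never loses more than this factor.

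Several ingredients come from elsewhere. The projection argument is that of Barankin (1949), and capacity criteria of a similar form are known for hitting probabilities (Benjamini et al. 1995). The key inequality is due to Borell (1982), and Liu et al. (2020) used it to smooth tests in converse theorems. The distribution-free procedure uses low-degree truncation (see Kunisky et al. 2019), kernels evaluated on separate blocks (Joly and Lugosi 2016), and a multilinear version of the sign argument of Kuchibhotla et al. (2024).

Section 2 defines the problem and the capacity. Section 3 gives the procedure and the main theorems. Section 4 treats pre-defined and data-driven families and shows that the factor two is sharp. Section 5 treats stationary errors, and Section 6 concludes. Proofs are in the supplementary material that follows the references.

## 2 Definitions and the selection problem

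Let $D\subset\mathbb R^d$ be compact. We observe

$$Y_i(t)=\mu(t)+\varepsilon_i(t),\qquad t\in D,\quad i=1,\dots,n,$$

where $\mu\in C(D)$ and the errors are independent continuous random functions. The null hypothesis at $t$ is $\mu(t)=0$. We write $\bar Y$ for the sample mean and $\mathbb P_\theta$ for the law of the data when the mean is $\theta$.

Throughout, $K$ is the covariance of a continuous centered Gaussian process on $D$, with $\sigma^2(t)=K(t,t)>0$. Its reproducing kernel Hilbert space is $H$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. We consider two models.

- In the **Gaussian model**, the errors are centered Gaussian with known covariance $K$.
- In the **symmetric model**, each $\varepsilon_i$ has the same law as $-\varepsilon_i$, and these laws are otherwise arbitrary and unknown.

The comparison of two groups of equal size with i.i.d. errors reduces to the symmetric model by taking paired differences.

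**Definition 2.1.** A procedure is a possibly randomized rule that selects a set $R\subseteq D$. It has *strong control of the FWER* at level $\alpha\in(0,1)$ in a model if

$$\mathbb P_\theta(\exists t\in R:\theta(t)=0)\le\alpha$$

for every $\theta\in C(D)$ and every error law in the model. For $B\subseteq\{\mu\ne0\}$, the *optimal miss probability* $\beta_n(\mu,B)$ is the infimum of $\mathbb P_\mu(B\not\subseteq R)$ over all procedures with this control in the Gaussian model.

The infimum includes procedures designed for the given $\mu$ and $B$, but they must be valid for every mean.

**Definition 2.2.** A *configuration* for $(\mu,B)$ is a finite list of points $t_i\in B$, functions $h_i\in H$ with $h_i(t_i)=\mu(t_i)$, and probabilities $\nu_i$ summing to one. For real $s>0$, its *energy* is

$$\mathcal E_s=\sum_{i,j}\nu_i\nu_j\exp\{s\langle h_i,h_j\rangle\}.$$

The *capacity* is $\mathrm{cap}_s(\mu,B)=1/\inf\mathcal E_s$, where the infimum is over all configurations. The empty set has capacity zero. The *critical sample size* is

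$$n_*(\mu,B)=\inf\{s>0:\mathrm{cap}_s(\mu,B)\le1/2\}.$$

Each $\mu-h_i$ is a mean that vanishes somewhere in $B$. The capacity is large when a random choice among these means is hard to distinguish from $\mu$.

**Remark 2.1.** We use three elementary facts.

(a) For every $k$, $\sum\nu_i\nu_j\langle h_i,h_j\rangle^k=\|\sum\nu_ih_i^{\otimes k}\|^2\ge0$. Hence energies are at least one, and the capacity is non-increasing in $s$.

(b) By Jensen's inequality, $\mathrm{cap}_{as}\le(\mathrm{cap}_s)^a$ for $a\ge1$.

(c) Replace the functions attached to the same point by their weighted average. By the conditional Jensen inequality, this does not increase $\sum\nu_i\nu_j\varphi(\langle h_i,h_j\rangle)$ for any convex $\varphi$.

By (c), one function per point suffices. In particular, a single point $t$ has capacity $\exp\{-s\mu(t)^2/\sigma(t)^2\}$.

## 3 A framework based on capacity

Let $\mathcal F$ be a countable family of pairs $(g,B)$, where $B\subseteq D$ is non-empty and the *template* $g\in C(D)$ does not vanish on $B$. Give the pairs positive weights $w_{g,B}$ with sum at most one. Fix $q>0$ and $0<s<n/\{2(1+q)\}$. *Capacity-wise testing* (CWT) has three steps.

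1. **A statistic for each pair.** Compute the statistic $S_{g,B}$ of Theorem 3.3. Small values are evidence that the mean has no zero in $B$.
2. **The adjusted p-value function.** Set
$$\tilde p(t)=\min\Big\{1,\ \inf_{(g,B)\in\mathcal F:\,t\in B}S_{g,B}^{\,q}/w_{g,B}\Big\}.$$
3. **Selection.** Report $R=\{t:\tilde p(t)\le\alpha\}$.

The statistic starts from an average of likelihood ratios, each attached to a point of $B$, and so it is an integrated statistic. This average is squared and then smoothed by artificial Gaussian noise.

We first record the limit that applies to every procedure.

**Theorem 3.1.** *In the Gaussian model, every procedure with strong control at level $\alpha$ satisfies*

$$\mathbb P_\mu(B\not\subseteq R)\ge(1-\alpha)^2\,\mathrm{cap}_n(\mu,B).$$

A converse is not automatic. A large second moment may come from very rare events, in which case it does not directly yield a test. The next theorem shows that slightly more than doubling the sample always overcomes this.

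**Theorem 3.2.** *Let $\Theta$ be any non-empty subset of a finite-dimensional Euclidean space, and let $s,q>0$. Let $\mathcal E$ be the infimum of $\sum\pi_i\pi_j\exp\{s\langle h_i,h_j\rangle\}$ over finitely supported probability measures $\pi$ on $\Theta$. Suppose that $X\sim N(h,I/n)$ with $n=2(1+q)s$. Then there is a Borel function $S$ with values in $[0,\infty]$ such that*

$$\mathbb E_0S(X)=1/\mathcal E,\qquad \mathbb E_hS(X)^{-q}\le1\quad\text{for all }h\in\Theta.$$

Consider the test that rejects $h=0$ when $S>\mathcal E^{-1/(1+q)}$. By Markov's inequality, both of its error probabilities are at most $\mathcal E^{-q/(1+q)}$, uniformly over $\Theta$. Along any sequence of detection problems, bounded $\mathcal E$ rules out consistent testing at sample size $s$. Conversely, $\mathcal E\to\infty$ now gives a consistent test at sample size $\kappa s$ for every $\kappa>2$.

When the infimum is attained at $\pi$, the statistic is

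$$S(x)=\mathcal E^{-2}\sum_{i,j}\pi_i\pi_j\exp\Big\{s\langle h_i,h_j\rangle+s\langle h_i+h_j,x\rangle-\frac{s^2}{2n}\|h_i+h_j\|^2\Big\}.$$

For functional data, we must also cover null means whose law is singular with respect to that of the template.

**Theorem 3.3.** *Consider the Gaussian model, with $q>0$ and $0<s<n/\{2(1+q)\}$. For every pair $(g,B)$ there is a statistic $S_{g,B}$ such that*

$$\mathbb E_gS_{g,B}\le2\,\mathrm{cap}_s(g,B),$$

*and $\mathbb E_\theta S_{g,B}^{-q}\le1$ for every $\theta\in C(D)$ with $\theta(t)g(t)\le0$ at some $t\in B$. Consequently, CWT has strong control of the FWER at every level $\alpha$, and for each $(g,B)\in\mathcal F$,*

$$\mathbb P_g(B\not\subseteq R)\le2(\alpha w_{g,B})^{-1/q}\,\mathrm{cap}_s(g,B). \tag{2}$$

**Corollary 3.4.** *Inequality (1) holds for every $n$, $K$, $\mu$, $B\subseteq\{\mu\neq0\}$, $\alpha\in(0,1)$ and $\kappa>2$.*

The constant in (1) grows as $\kappa$ decreases to two, so the factor two describes small miss probabilities. With $q=1$ and one pair, (2) gives the bound $2\,\mathrm{cap}_s/\alpha$ for every $s<n/4$.

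The methods of Abramowicz et al. (2019) are usually calibrated by permutation, without a Gaussian assumption. On a grid, that assumption can be removed here too. We say that a covariance is *bounded by $K$* if subtracting it from $K$ leaves a positive semidefinite kernel.

**Theorem 3.5.** *Let $(g,B)$ be a pair in which $B$ has $N$ points. Suppose that $\mathrm{cap}_s(g,B)\le u\le1$ and*

$$n\ge\max\Big\{30000\,s,\ \ 5\log_2\frac{N^2}{u\alpha}+15\Big\}.$$

*There is a procedure with values in $\{B,\emptyset\}$ that has strong control at level $\alpha$ in the symmetric model. If, in addition, the errors have covariances bounded by $K$ and $\mu-g\in H$, then*

$$\mathbb P_\mu(R\ne B)\le\frac{70\,u}{\alpha}\exp\{n\|\mu-g\|^2/10\}.$$

Here the template and the covariance affect only the power. Validity requires neither of them to be correct, and it requires no moments. For a family of pairs, one applies the theorem at the levels $\alpha w_{g,B}$ and reports the union.

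**Corollary 3.6.** *Let $\alpha,\beta\in(0,1/4]$, and let $B\subseteq\{\mu\ne0\}$ be non-empty. Consider selecting $B$ at the mean $\mu$ with probability at least $1-\beta$, under strong control at level $\alpha$. There is a constant $C$, depending only on $\alpha$ and $\beta$, such that:*

1. *In the Gaussian model, $n\ge n_*(\mu,B)$ is necessary and $n\ge Cn_*(\mu,B)$ is sufficient.*
2. *If $B$ has $N$ points, then $n\ge C\{n_*(\mu,B)+\log(2N)\}$ is sufficient for one procedure to be valid in the symmetric model and to have this power for all symmetric errors with covariance bounded by $K$.*

## 4 Examples of families

### 4.1 Pre-defined families

Suppose that $\mathcal F$ consists of $J$ pairs with equal weights, such as anatomical regions combined with candidate effects. By (2), a region is missed at its template with probability at most $2(J/\alpha)^{1/q}\mathrm{cap}_s(g,B)$. For fixed $\alpha$ and $q$, this tends to zero if the capacity does and $\log J=o\{\log(1/\mathrm{cap}_s(g,B))\}$. In that regime, the multiplicity of pairs does not affect the factor two.

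To protect against poor templates, one can run CWT and the maximum method at level $\alpha/2$ each and report the union.

### 4.2 Data-driven families

Threshold-wise testing uses level sets chosen from the data. The same idea gives one procedure that competes at all effect sizes at once. Write

$$L_y(g)=\{t:|g(t)|>y\sigma(t)\},\qquad y\ge0.$$

Let $g_0\in C(D)$ be a pilot function. It may be computed from independent curves, in which case the statements below are conditional on them.

For integers $a,j\ge1$, consider all $(g,y)$ such that

$$\sqrt n\,\|g-g_0\|\le a,\qquad \mathrm{cap}_s(g,L_y(g))\le2^{-j}.$$

Such pairs exist, since $L_y(g_0)$ is empty for large $y$. Choose one whose $y$ is within $1/\sqrt n$ of the infimum. Unless its set is empty, include $(g,L_y(g))$ in $\mathcal F$ with weight $w_{a,j}=1/\{a(a+1)j(j+1)\}$.

**Theorem 4.1.** *In the Gaussian model, CWT with this family has strong control for every $g_0$. If $\sqrt n\|\mu-g_0\|\le a$ and $\mathrm{cap}_s(\mu,L_y(\mu))\le2^{-j}$, then*

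$$\mathbb P_\mu\big(L_{y+(2a+1)/\sqrt n}(\mu)\not\subseteq R\big)\le e^{2a^2}\big\{2^{1-j}(\alpha w_{a,j})^{-1/q}\big\}^{1/2}.$$

For example, suppose that $\mu$ lies in a known subspace of $H$ of fixed dimension $k$. Generalized least squares on $n_0$ additional curves gives $n_0\|g_0-\mu\|^2\sim\chi^2_k$. If $n_0$ is any fixed fraction of $n$, then $a$ is bounded in probability.

Now take $s=n/\kappa$ with $\kappa>2(1+q)$. Suppose that some valid procedure, possibly tuned to $\mu$ and $y$, selects $L_y(\mu)$ with probability tending to one using at most $n/\kappa$ curves. By Theorems 3.1 and 4.1, CWT does the same with $n$ curves, up to a shift of $O_{\mathbb P}(n^{-1/2})$ in $y$. It knows neither $\mu$ nor $y$, and it remains valid if the subspace is wrong.

### 4.3 A 1D example: the factor two is sharp

**Proposition 4.2.** *Let the errors be the linear interpolation of independent standard normal values at $N$ equispaced knots of $[0,1]$. Let $B$ be the set of knots and $\mu\equiv\delta$, where $n\delta^2=a\log N$ for a fixed $a>0$. As $N\to\infty$,*

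$$\mathrm{cap}_{n/\kappa}(\mu,B)\to0\quad\text{if }a>\kappa,\qquad \liminf\beta_n(\mu,B)\ge1-\alpha\quad\text{if }a<2.$$

The second statement is the familiar threshold for detecting one spike. Taking $\kappa<a<2$ shows that the upper bound in (1) fails for every $\kappa<2$, whatever its constant.

## 5 Stationary errors

Let $D=[0,1]^d$ and

$$K(t,t')=\sum_{j\in\mathbb Z^d}\lambda_j\cos\{2\pi j\cdot(t-t')\},\qquad\lambda_j=\lambda_{-j}\ge0.$$

To isolate the effect of dependence, we take $\mu\equiv\delta>0$ and $B=D$.

**Proposition 5.1.** *In this setting,*

$$\frac1{\mathrm{cap}_s}=\inf_b\int_D\exp\Big\{s\sum_jb_j^2\cos(2\pi j\cdot t)\Big\}\,dt, \tag{3}$$

*where $b$ ranges over square-summable sequences with $b_j=b_{-j}\ge0$ and $\sum_jb_j\sqrt{\lambda_j}=\delta$.*

Let $W=\mathbb E\sup_D|\varepsilon_1|$. At fixed error probabilities, Markov's inequality shows that the maximum method selects $D$ once $n\delta^2$ exceeds a constant multiple of $W^2$. Formula (3) lets us decide whether pooling can do substantially better.

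**Proposition 5.2.** *In the same setting, the following hold.*

*(a) For every spectrum, $\mathrm{cap}_s\le2\big(\sum_j\lambda_j^{2/3}\big)^3/(s\delta^2)^2$.*

*(b) If $d=1$ and $\lambda_j$ is non-increasing in $|j|$, then $n_*\delta^2\ge cW^2$ for a universal $c>0$.*

*(c) Let $d=1$, $\lambda_0=1-k^{-1/2}$ and $\lambda_{\pm4^l}=k^{-3/2}/2$ for $l=1,\dots,k$, with all other $\lambda_j$ zero. Then $\sigma\equiv1$ and $n_*\delta^2\le7$ for every $k$. However, if $n\delta^2\le\sqrt k/4$, then $\bar Y$ has a zero with probability tending to one as $k\to\infty$.*

Part (b) covers the periodic Matérn and squared exponential covariances of any range. For these, the maximum method is optimal up to a constant.

In part (c), the usual two-sided pointwise p-value equals one at a zero of $\bar Y$. Any method whose adjusted p-values are at least the unadjusted ones therefore needs $n\delta^2$ of order at least $\sqrt k$. This includes the Holm and Westfall–Young methods. CWT selects the whole domain with bounded $n\delta^2$, which is the order needed to test one point. The gain from pooling under strong control can therefore be arbitrarily large.

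## 6 Conclusions

For Gaussian errors with known covariance, a capacity determines the sample size needed to select a region within a factor of two, and that factor is sharp. On a grid, a constant factor and a logarithmic term suffice to obtain validity for all symmetric errors.

The results concern selection of a whole region, and do not characterize the best expected proportion selected. The power guarantees need a sufficiently accurate template. We do not give an efficient algorithm for minimizing the energy in general, and the constant in Theorem 3.5 is too large for direct use. These three limitations of scope, adaptation and computation remain open.

## Supplementary material

### A Proofs

We use three standard results.

**(P) Projection.** If $v$ is the element of smallest norm in a closed convex subset of a Hilbert space, then $\langle v,x\rangle\ge\|v\|^2$ for every $x$ in that subset.

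**(R) Reverse hypercontractivity** (Borell 1982). Let $Z,Z'$ be independent standard Gaussian vectors. For a Borel function $G\ge0$, put $U_\rho G(z)=\mathbb EG(\rho z+\sqrt{1-\rho^2}Z')$ and $\|G\|_p=\{\mathbb EG(Z)^p\}^{1/p}$. If $r<0<p<1$ and $\rho^2\le(1-p)/(1-r)$, then $\|U_\rho G\|_r\ge\|G\|_p$.

**(C) Convex combinations** (Delbaen and Schachermayer 1994, Lemma A1.1). Let $S_1,S_2,\dots$ be non-negative and almost surely finite random variables. There are finite convex combinations $\tilde S_k$ of $S_k,S_{k+1},\dots$ that converge almost surely in $[0,\infty]$.

We also need notation for a finite set $T\subseteq D$. Let $H_T=\mathrm{span}\{K(t,\cdot):t\in T\}$, and let $V_T\subseteq\mathbb R^T$ be the range of the matrix $(K(t,t'))_{t,t'\in T}$. Restriction to $T$ is a linear bijection from $H_T$ to $V_T$. Call its inverse $A_T$. For $y\in V_T$,

$$\Big\langle\sum_tc_tK(t,\cdot),A_Ty\Big\rangle=\sum_tc_ty(t). \tag{4}$$

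If a centered error has covariance bounded by $K$, then $\varepsilon|_T\in V_T$ almost surely. By (4), $A_T(\varepsilon|_T)$ has covariance at most the identity. In the Gaussian model it is standard Gaussian on $H_T$.

**Proof of Theorem 3.1.** Take a configuration and let $\Lambda=\sum_i\nu_i\,d\mathbb P_{\mu-h_i}/d\mathbb P_\mu$. The Cameron–Martin formula gives $\mathbb E_\mu\Lambda^2=\mathcal E_n$. Let $F=\{B\not\subseteq R\}$. Since $\mu-h_i$ vanishes at $t_i\in B$, strong control gives $\mathbb P_{\mu-h_i}(F)\ge1-\alpha$. Therefore

$$1-\alpha\le\mathbb E_\mu(\Lambda1_F)\le\{\mathcal E_n\,\mathbb P_\mu(F)\}^{1/2}.$$

Now take the infimum over configurations. ∎

**Proof of Theorem 3.2.** Let $\gamma=N(0,I/s)$. The density of $N(h,I/s)$ with respect to $\gamma$ is $\ell_h(x)=\exp\{s\langle h,x\rangle-s\|h\|^2/2\}$, and

$$\int\ell_h\ell_{h'}\,d\gamma=e^{s\langle h,h'\rangle}.$$

Let $\ell$ be the element of smallest norm in the closed convex hull of $\{\ell_h:h\in\Theta\}$ in $L^2(\gamma)$. It has a non-negative Borel version, and $\int\ell^2d\gamma=\mathcal E\in[1,\infty)$. Put $\psi=\ell/\mathcal E$. By (P),

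$$\int\psi^2d\gamma=1/\mathcal E,\qquad\int\psi\,\ell_h\,d\gamma\ge1\quad(h\in\Theta). \tag{5}$$

Define

$$S(x)=\mathbb E\,\psi\big(x+\sqrt{1/s-1/n}\;Z'\big)^2.$$

When $h=0$, the vector $X+\sqrt{1/s-1/n}\,Z'$ has law $\gamma$. Hence $\mathbb E_0S(X)=1/\mathcal E$.

Fix $h\in\Theta$, and set $G(z)=\psi(h+z/\sqrt s)^2$ and $\rho=\sqrt{s/n}$. Then $S(h+z/\sqrt n)=U_\rho G(z)$ and $\rho^2=(1-\tfrac12)/(1+q)$. Apply (R) with $p=1/2$ and $r=-q$, and then use (5):

$$\{\mathbb E_hS(X)^{-q}\}^{-1/q}=\|U_\rho G\|_{-q}\ge\|G\|_{1/2}=\Big(\int\psi\,\ell_h\,d\gamma\Big)^2\ge1.\qquad∎$$

**Proof of Theorem 3.3.** Put $s'=n/\{2(1+q)\}>s$, and define $\eta\in(0,1)$ by $s=(1-\eta)^2s'$.

*Step 1: finite sets.* For a non-empty finite $T\subseteq B$, let

$$\Theta_T=\{h\in H_T:h(t)/g(t)\ge1-\eta\text{ for some }t\in T\}.$$

Take probabilities $\pi_i$ on finitely many $h_i\in\Theta_T$, with corresponding points $t_i$. Let $c_i=g(t_i)/h_i(t_i)$. The functions $c_ih_i$ form a configuration for $(g,B)$, and $0<sc_ic_j\le s'$. For $0<a\le s'$ and real $x$, we have $e^{ax}\le1+e^{s'x}$. Since energies are at least one,

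$$\frac1{\mathrm{cap}_s(g,B)}\le1+\sum\pi_i\pi_je^{s'\langle h_i,h_j\rangle}\le2\sum\pi_i\pi_je^{s'\langle h_i,h_j\rangle}.$$

Theorem 3.2, applied to $\Theta_T$ and $s'$, thus gives a function $S$ with $\mathbb E_0S\le2\,\mathrm{cap}_s(g,B)$.

Set $S_T=S\big(A_T((g-\bar Y)|_T)\big)$ if $(g-\bar Y)|_T\in V_T$, and $S_T=\infty$ otherwise. Then $\mathbb E_gS_T\le2\,\mathrm{cap}_s(g,B)$.

Suppose that $\theta(t)/g(t)\le\eta$ for some $t\in T$. If $(g-\theta)|_T\in V_T$, then the argument of $S$ has law $N(h,I/n)$ under $\mathbb P_\theta$, with $h\in\Theta_T$. Otherwise $S_T=\infty$ almost surely. In both cases,

$$\mathbb E_\theta S_T^{-q}\le1. \tag{6}$$

*Step 2: passage to $B$.* Choose finite sets $T_1\subseteq T_2\subseteq\dots\subseteq B$ whose union is dense in $B$. Apply (C) to the sequence $S_{T_k}$ under $\mathbb P_g$. The resulting combinations $\tilde S_k$ are defined for all data. Put $S_{g,B}=\limsup_k\tilde S_k$. Under $\mathbb P_g$ this is almost surely a limit, so Fatou's lemma gives $\mathbb E_gS_{g,B}\le2\,\mathrm{cap}_s(g,B)$.

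Let $\theta g\le0$ somewhere in $B$. Since $\theta/g$ is continuous on $B$, (6) holds for $T=T_k$ for all large $k$. By convexity of $x\mapsto x^{-q}$, it also holds for $\tilde S_k$ for all large $k$. Fatou's lemma gives

$$\mathbb E_\theta S_{g,B}^{-q}=\mathbb E_\theta\liminf_k\tilde S_k^{-q}\le1.$$

*Step 3: the procedure.* Fix $\theta$. Let $M$ be the sum of $w_{g,B}S_{g,B}^{-q}$ over the pairs whose set contains a zero of $\theta$. Then $\mathbb E_\theta M\le1$. If $\tilde p(t)\le\alpha$ at a zero of $\theta$, then $M\ge1/\alpha$. Markov's inequality gives strong control.

Finally, $B\not\subseteq R$ implies $S_{g,B}>(\alpha w_{g,B})^{1/q}$. Markov's inequality under $\mathbb P_g$ gives (2). ∎

**Proof of Corollary 3.4.** The lower bound is Theorem 3.1. For the upper bound, use Theorem 3.3 with the single pair $(\mu,B)$, $s=n/\kappa$ and $q=(\kappa-2)/4$. The case $B=\emptyset$ is trivial. ∎

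**Proof of Theorem 3.5.** Let $k_0$ be the smallest positive even integer with $2^{k_0}\ge N^2/u$. In this proof, $k$ ranges over $0,2,4,\dots,k_0$. Put

$$P(x)=\sum_k\frac{x^k}{k!},\qquad\Theta=\{h\in H_B:h(t)=g(t)\text{ for some }t\in B\}.$$

*Step 1: low degrees suffice.* We claim that every finitely supported probability measure on $\Theta$ satisfies

$$\sum\nu_i\nu_jP(12\xi_{ij})\ge\frac1{16u},\qquad\text{where }\xi_{ij}=s\langle h_i,h_j\rangle. \tag{7}$$

Since $P$ is convex, Remark 2.1(c) lets us assume that there are at most $N$ atoms. Call an atom *heavy* if $\nu_i\ge1/(2N)$. The heavy atoms have total mass at least $1/2$.

If $|\xi_{ij}|>k_0/6$ for some heavy $i,j$, then the left side of (7) is at least

$$\frac{(2k_0)^{k_0}}{4N^2\,k_0!}\ge\frac{2^{k_0}}{4N^2}\ge\frac1{4u}.$$

Otherwise, note that for $|x|\le k_0/6$ and $m>k_0$ we have $|x|^m/m!\le(e|x|/m)^m\le2^{-m}$. For such $x$,

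$$e^x\le2\cosh x\le2\{P(x)+1\}\le4P(12x).$$

The renormalized heavy atoms form a configuration with weights at most $2\nu_i$ and energy at least $1/u$. Hence $1/u\le16\sum\nu_i\nu_jP(12\xi_{ij})$. This proves (7).

*Step 2: a separating polynomial.* Let $\Phi(h)=\big((12s)^{k/2}h^{\otimes k}/\sqrt{k!}\big)_k$, so that $\langle\Phi(h),\Phi(h')\rangle=P(12s\langle h,h'\rangle)$. Let $v=(v_k)$ have the smallest norm in the closed convex hull of $\Phi(\Theta)$. By (7), $\|v\|^2\ge1/(16u)$. Define $k$-linear forms $F_k$ and numbers $a_k$ by

$$F_k=\frac{(12s)^{k/2}}{\sqrt{k!}}\,\frac{v_k}{\|v\|^2},\qquad a_k=\frac{\|v_k\|}{\|v\|^2}.$$

By (P), with Hilbert–Schmidt norms for the forms,

$$\sum_kF_k(h,\dots,h)\ge1\ \ (h\in\Theta),\qquad\|F_k\|^2=\frac{(12s)^k}{k!}a_k^2,\qquad\sum_ka_k^2\le16u. \tag{8}$$

*Step 3: the procedure.* Extend $A_B$ linearly to $\mathbb R^B$, and put $x_i=A_B((g-Y_i)|_B)$. Let $j=\lceil\log_4(1/\alpha)\rceil$ and $b_k=5(k+j)$. The assumption on $n$ ensures that $b_k\le n$.

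For each $k\ge2$, form $b_k$ disjoint blocks of $\lfloor n/b_k\rfloor$ observations, with block means $\bar x_1,\dots,\bar x_{b_k}$. Set

$$Q_k=\max_{i_1<\dots<i_k}F_k(\bar x_{i_1},\dots,\bar x_{i_k}),\qquad Q_0=F_0.$$

Select $B$ if $(g-Y_i)|_B\in V_B$ for all $i$ and $\sum_kQ_k<1$. Otherwise select nothing.

*Step 4: validity.* Let the mean $\theta$ have a zero in $B$.

Suppose first that $(g-\theta)|_B\notin V_B$. Then at most one of the two vectors $(g-\theta\pm\varepsilon_i)|_B$ lies in $V_B$. By symmetry and independence, $B$ is selected with probability at most $2^{-n}\le\alpha$.

Otherwise $h=A_B((g-\theta)|_B)$ belongs to $\Theta$. Fix $k\ge2$ and write $\bar x_i=h+e_i$, where the $e_i$ are independent and symmetric. Scan the blocks in order. If $i_1,\dots,i_l$ have been accepted and $l<k$, accept the current block $i$ when

$$F_k(\bar x_{i_1},\dots,\bar x_{i_l},e_i,h,\dots,h)\ge0.$$

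Given the earlier blocks, this expression is linear in $e_i$. The block is therefore accepted with conditional probability at least $1/2$. An acceptance replaces one argument $h$ by $\bar x_i$ without decreasing the value of the form. After $k$ acceptances, we thus have $Q_k\ge F_k(h,\dots,h)$. Using $(3/4)^5<1/4$,

$$\mathbb P_\theta\{Q_k<F_k(h,\dots,h)\}\le\mathbb P\{\mathrm{Bin}(b_k,\tfrac12)<k\}\le2^k(3/4)^{b_k}\le2^{-k}\alpha.$$

By (8) and a union bound, $\sum_kQ_k\ge1$ with probability at least $1-\alpha$.

*Step 5: power.* Under the additional assumptions, all the vectors $(g-Y_i)|_B$ lie in $V_B$ almost surely. The mean of $x_i$ is the projection of $g-\mu$ onto $H_B$. Write $\Delta=n\|\mu-g\|^2$.

Each block has at least $n/(2b_k)$ observations. The second moment operator of each $\bar x_i$ is therefore at most $(2b_k+\Delta)/n$ times the identity. Bound $Q_k^2$ by the sum of squares over all tuples. Independence of the blocks, (8) and $b_k\ge5k$ give

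$$\mathbb EQ_k^2\le\binom{b_k}{k}\|F_k\|^2\Big(\frac{2b_k+\Delta}{n}\Big)^k\le a_k^2\Big(\frac{b_k^k}{k!}\Big)^2\Big(\frac{24s}n\Big)^ke^{\Delta/10}.$$

Next, $b_k^k/k!\le10^ke^{b_k/10}=(10\sqrt e)^ke^{j/2}$. Also $e^{j/2}\le2^j\le2/\sqrt\alpha$ and $10\sqrt{24es/n}\le1/2$. Hence

$$(\mathbb EQ_k^2)^{1/2}\le2\alpha^{-1/2}e^{\Delta/20}\,2^{-k}a_k.$$

This bound also holds for $k=0$. The Markov, Minkowski and Cauchy–Schwarz inequalities now yield

$$\mathbb P_\mu\Big(\sum_kQ_k\ge1\Big)\le\frac4\alpha\,e^{\Delta/10}\cdot\frac{16}{15}\cdot16u\le\frac{70u}\alpha\,e^{\Delta/10}.\qquad∎$$

**Proof of Corollary 3.6.** If the required procedure exists, Theorem 3.1 gives $\mathrm{cap}_n\le4/9$, so $n\ge n_*$.

For sufficiency we may assume $n_*<\infty$. The capacity of a single point of $B$ shows that $n_*>0$. Let $u=\alpha\beta/70$ and $s=2n_*\log_2(1/u)$. Remark 2.1 gives $\mathrm{cap}_s\le u$. Apply Theorem 3.3 with $q=1$ for the first statement and Theorem 3.5 for the second, both with $g=\mu$. ∎

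**Proof of Theorem 4.1.** Strong control follows from Theorem 3.3. Let $(g,y')$ be the pair chosen for $(a,j)$. Since $(\mu,y)$ was a candidate, $y'\le y+1/\sqrt n$. Also $\|g-\mu\|\le2a/\sqrt n$, so the reproducing property gives $|g-\mu|\le2a\sigma/\sqrt n$. Hence

$$L_{y+(2a+1)/\sqrt n}(\mu)\subseteq L_{y'}(g).$$

Let $F=\{L_{y'}(g)\not\subseteq R\}$. By (2), $\mathbb P_g(F)\le2^{1-j}(\alpha w_{a,j})^{-1/q}$. The Cameron–Martin formula and the Cauchy–Schwarz inequality give

$$\mathbb P_\mu(F)\le e^{n\|g-\mu\|^2/2}\,\mathbb P_g(F)^{1/2}\le e^{2a^2}\,\mathbb P_g(F)^{1/2}.\qquad∎$$

**Proof of Proposition 4.2.** Evaluation at the knots identifies $H$ with Euclidean $\mathbb R^N$. Take a configuration and an even $k\ge2$. Keeping only the diagonal entries of the tensor,

$$\Big\|\sum_i\nu_ih_i^{\otimes k}\Big\|^2\ge\sum_{t\in B}\Big(\sum_i\nu_ih_i(t)^k\Big)^2\ge\frac1N\Big(\sum_i\nu_i\sum_{t\in B}h_i(t)^k\Big)^2\ge\frac{\delta^{2k}}N.$$

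Hence $\mathcal E_s\ge\{\cosh(s\delta^2)-1\}/N$. This diverges for $s=n/\kappa$ when $a>\kappa$.

For the second statement, choose one knot uniformly and set the mean to zero there, interpolating linearly. The likelihood ratio of this mixture is $\Lambda=N^{-1}\sum_t\ell_t$. The $\ell_t$ are independent and lognormal, with $\mathbb E_\mu\ell_t^p=N^{ap(p-1)/2}$.

For independent centered variables and $1<p\le2$, von Bahr and Esseen (1965) show that $\mathbb E|\sum X_t|^p\le2\sum\mathbb E|X_t|^p$. Choose such a $p$ with $ap<2$. Then

$$\mathbb E_\mu|\Lambda-1|^p\le2N^{1-p}\big(1+N^{ap(p-1)/2}\big)\to0.$$

Every valid procedure satisfies $\mathbb P_\mu(B\subseteq R)\le\alpha+\mathbb E_\mu|\Lambda-1|$, and the claim follows. ∎

**Proof of Proposition 5.1.** Write $I(b)$ for the integral in (3). Expanding the exponential shows that $I$ is non-decreasing in each $b_j$.

The elements of $H$ are $h=\sum_j\sqrt{\lambda_j}\,c_je^{2\pi\mathrm ij\cdot t}$, where $c_{-j}=\bar c_j$ and $c_j=0$ whenever $\lambda_j=0$. The norm is given by $\|h\|^2=\sum|c_j|^2$. Translations modulo one act unitarily and continuously on $H$, and

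$$\langle h(\cdot-t),h(\cdot-t')\rangle=\sum_j|c_j|^2\cos\{2\pi j\cdot(t-t')\}. \tag{9}$$

Let $b$ be admissible. By monotonicity, we may assume that $b_j=0$ whenever $\lambda_j=0$. Take $c=b$, so that $h(0)=\delta$. The functions $h(\cdot-t)$, with $t$ uniform on a regular grid, form a configuration. By (9), its energy is a Riemann sum that tends to $I(b)$ as the grid is refined. Thus $1/\mathrm{cap}_s\le I(b)$.

Conversely, take any configuration, and translate it by an independent uniform shift. The energy is the squared norm of a mixture of likelihood ratios, and each fixed translation preserves it. Averaging over the shift therefore does not increase it.

The new location $U$ is uniform and independent of the index $i$. Given $U$, the mean of the attached function is $\bar h(\cdot-U)$, where $\bar h=\sum\nu_ih_i(\cdot+t_i)$ and $\bar h(0)=\delta$. Let $c$ be the coefficients of $\bar h$. By the conditional Jensen inequality and (9), the original energy is at least $I(|c|)$. Since $\sum|c_j|\sqrt{\lambda_j}\ge\delta$, scaling $|c|$ down gives an admissible $b$ with $I(b)\le I(|c|)$. ∎

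**Proof of Proposition 5.2.**

(a) Every term in the expansion of $I(b)$ is non-negative, so $I(b)\ge\frac{s^2}2\sum b_j^4$. Hölder's inequality gives $\delta^4\le(\sum b_j^4)(\sum\lambda_j^{2/3})^3$. Now use (3).

(b) We use the classical Salem–Zygmund blocks. Let $M_l=2^{2^l}$, $J_0=\{-1,0,1\}$ and $J_l=\{j:M_{l-1}\le|j|<M_l\}$ for $l\ge1$. Each $J_l$ has at least $M_l$ elements. Put

$$v_l=\sum_{j\in J_l}\lambda_j,\qquad\omega_l=(2^lv_l)^{1/2}.$$

Below, $C$ and $c$ denote positive universal constants.

The part of $\varepsilon_1$ with frequencies in $J_l$ is a trigonometric polynomial with variance $v_l$. By Bernstein's inequality, its supremum norm is at most twice its largest absolute value on $8M_l$ equispaced points. The Gaussian maximal inequality then gives $W\le C\sum_l\omega_l$.

Call $l$ *good* if $l=0$ or $v_l>v_{l-1}/8$. For every other $l$, we have $\omega_l\le\omega_{l-1}/2$. Fix $L$, and let $\Omega$ be the sum of $\omega_l$ over good $l\le L$. Then $\Omega\ge\frac12\sum_{l\le L}\omega_l$.

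For $j\in J_l$ with $l\le L$ good, set $b_j=(\delta/\Omega)(2^l\lambda_j/v_l)^{1/2}$. Set all other $b_j$ to zero. This sequence is admissible, and

$$\sum_jb_j^2\cos(2\pi jt)=\frac{\delta^2}{\Omega^2}\sum_{l\le L\text{ good}}2^lr_l(t),\qquad r_l(t)=\frac1{v_l}\sum_{j\in J_l}\lambda_j\cos(2\pi jt).$$

For good $l\ge1$, monotonicity bounds each $\lambda_j$ with $j\in J_l$ by $v_{l-1}/M_{l-1}\le8v_l/M_{l-1}$. Abel summation gives

$$|r_l(t)|\le\min\{1,\ 8/(M_{l-1}|t|)\},\qquad0<|t|\le1/2.$$

Use the bound one when $l=0$ or $M_{l-1}\le t^{-2}$, and the bound $8M_{l-1}^{-1/2}$ otherwise. This yields $\sum_{l\text{ good}}2^l|r_l(t)|\le C\log(1/|t|)$. Therefore

$$I(b)\le\int_{-1/2}^{1/2}|t|^{-Cs\delta^2/\Omega^2}dt<2\qquad\text{whenever }s\delta^2\le c\,\Omega^2.$$

It follows that $n_*\delta^2\ge c\,\Omega^2$. Letting $L\to\infty$ proves (b).

(c) Here $\sum\lambda_j=1$ and $\sum\lambda_j^{2/3}\le1+2^{1/3}$. Part (a) gives $\mathrm{cap}_s\le24/(s\delta^2)^2$, so $n_*\delta^2\le7$. Moreover,

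$$\sqrt n\,\bar Y(t)=\sqrt n\,\delta+\sqrt{\lambda_0}\,Z+k^{-3/4}\sum_{l=1}^kA_l\cos(2\pi4^lt-\phi_l),$$

where $Z$ is standard normal and the $A_l$ are independent Rayleigh variables with mean $\sqrt{\pi/2}$.

The $l$th cosine is at most $-1/2$ on closed intervals of length $4^{-l}/3$ that recur with period $4^{-l}$. Since $4^{-l}/3=4^{-l-1}+4^{-l-1}/3$, each such interval contains a whole interval of the next level. There is thus a point at which all $k$ cosines are at most $-1/2$. In the same way, there is a point at which all are at least $1/2$.

By the law of large numbers, with probability tending to one, the last term is below $-0.6\,k^{1/4}$ at the first point and above $0.6\,k^{1/4}$ at the second. Since $\sqrt n\,\delta\le0.5\,k^{1/4}$ and $Z=O_{\mathbb P}(1)$, the continuous function $\bar Y$ takes both signs with probability tending to one. ∎
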